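# Teleportation in Boltzmann Interpolations: Local Rules in the Wasserstein Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interpolating linearly between the energies of a Gaussian and a Boltzmann density can force an exponentially large velocity field. Chemseddine, Wald, Duong and Steidl attribute this teleportation of mass to the fact that the interpolation at a point ignores the target nearby. We ask whether looking nearby helps. We study the smallest worst-case Wasserstein length of a rule which sees the target only within distance $r$, for energies that differ from the Gaussian one by a function of oscillation at most $H$. First, if the rule is insensitive to the normalizing constant, or more generally computes its score from nearby values of the target score, the length is at least $c_re^{H/2}/H$ in every dimension. The linear interpolation is therefore optimal among such rules up to a factor of order $H$. Second, without this insensitivity, we determine the optimal length up to dimensional constants for all $0\le r\le\sqrt H$. For fixed $r>0$ it has order $\sqrt H$, $\sqrt{H\log H}$ and $H^{d/4}$ in dimensions $d=1$, $d=2$ and $d\ge3$, respectively.

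## 1 Introduction

Many samplers for a density $\rho_D\propto e^{-f_D}$ prescribe a curve $\rho_t\propto e^{-f_t}$ starting at a Gaussian $\rho_Z$, and then learn a velocity field $v_t$ which carries mass along it. For the linear interpolation $f_t=(1-t)f_Z+tf_D$, mass may have to cross regions of very low density, and $\|v_t\|_{L_2(\rho_t)}$ becomes huge. Chemseddine et al. [1] quantify this *teleportation* in an example. In their Section 3.2, they explain it by the pointwise nature of the formula: $f_t(x)$ contains no information about the target around $x$. This leads them to the Ornstein–Uhlenbeck curve, which they call the gradient flow interpolation. Its energies depend on the whole target and have to be learned.

Their explanation raises a question.

> *How far does an interpolation have to look in order to avoid teleportation?*

If derivatives of $f_D$, or its values in a unit ball, were enough, one could hope for an explicit correction of the linear interpolation.

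The answer depends on a property shared by the linear and the gradient flow interpolation: adding a constant to $f_D$ leaves every $\rho_t$ unchanged. For rules with this property, no fixed range of vision improves the exponential rate of the linear interpolation. For rules without it, every positive range gives polynomial length in fixed dimension. On the real line, even a pointwise formula attains the best possible worst-case order.

**Contributions.**

1. We prove an exponential lower bound, with the sharp exponent, for all rules whose score is a local function of the target score, see Theorem 3. Exponential growth persists if the rule reaches the target only approximately.
2. We determine the optimal worst-case length among all rules of range $r$, see Theorem 4. It is governed by the capacity of a small ball and is attained by a mixture with a wide Gaussian.
3. We show that the separation also holds for targets with bounded Hessian, and for the action under a time schedule fixed in advance, see Corollary 5.

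**Related Work.** Teleportation in neural samplers was observed by Máté and Fleuret [2]. Changing mode weights had earlier been identified as an obstacle to tempering [3]. After the example of [1], lower bounds for linear interpolations were proved by Guo, Tao and Chen [4] for the action and by Chen and Liu [5] for the length. Chehab et al. [6] proved lower bounds for Poincaré constants and Langevin dynamics along them. These results concern one given interpolation. To our knowledge, ours are the first length bounds which hold for all local rules. McBride et al. [7] conjecture that changing the path cannot systematically remove the metastability of local dynamics. That conjecture concerns mixing times, which we do not treat.

The remedies in [2, 5, 8] adapt the curve to the target by training or by a search for modes, so they are not local in our sense. Pointwise alternatives include power means [9] and the arithmetic path. For the latter, Chehab, Hyvärinen and Risteski [10] observed that the normalizing constant only changes the mixture weight. Independence of the normalizing constant was used in [11] to single out the Kullback–Leibler divergence. The insensitivity of scores to the weights of separated modes is discussed in [12].

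Several of our tools are known. Bounding a length through a test function is standard, see [5, Lemma 2.1]. Hiding mass in a small bump comes from query lower bounds [13]. Our upper bound combines Peyre's estimate along mixtures [14] with a vector field of Bogovskiĭ type [15]. The new ingredient is a comparison of the curves which one rule assigns to several targets, carried out backwards from the final time.

## 2 Wasserstein Length of Boltzmann Curves

### 2.1 General Background

An absolutely continuous curve $\rho:[0,1]\to(\mathcal P_2(\mathbb R^d),W_2)$ solves the continuity equation $\partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0$ with a velocity field of minimal $L_2(\rho_t)$ norm. Conversely, a weakly continuous solution in $\mathcal P_2(\mathbb R^d)$ with integrable $\|v_t\|_{L_2(\rho_t)}$ is absolutely continuous [16, Theorem 8.3.1]. With the minimal field, the *length* and the *action* are

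$$L(\rho)=\int_0^1\|v_t\|_{L_2(\rho_t)}\,dt,\qquad \mathcal A(\rho)=\int_0^1\|v_t\|^2_{L_2(\rho_t)}\,dt\ \ge\ L(\rho)^2 .$$

Both are set to $\infty$ if the curve is not absolutely continuous. The length is invariant under changes of time. A lower bound on it therefore survives any tuning of the schedule to the target.

Let $\gamma=\rho_Z=e^{-f_Z}$ be the standard Gaussian density and $\gamma_\sigma$ the density of $\mathcal N(0,\sigma^2I_d)$. Our target energies form the class

$$\mathcal F_H=\{f_Z+g:\ g\in C^\infty(\mathbb R^d),\ \sup g-\inf g\le H\}.$$

For $f\in\mathcal F_H$, the target density $\pi[f]=e^{-f}/\int e^{-f}$ satisfies $\pi[f]\le e^H\gamma$. Thus $H$ bounds the height of the added barriers, and for large $H$ nearly all mass lies within distance $O(\sqrt H)$ of the origin.

Unless stated otherwise, $c,C>0$ and $H_0$ depend only on $d$. We write $B(x,r)$ for the closed ball, and "near a set" means on an open neighbourhood of it.

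### 2.2 Interpolation Rules

**Definition 1.** A *rule* $F$ assigns to every $f\in\mathcal F_H$ and $t\in[0,1]$ a Borel energy $F_t[f]:\mathbb R^d\to\mathbb R$ with $e^{-F_t[f]}\in L_1(\mathbb R^d)$, such that $F_0[f]=f_Z$ and $F_1[f]=f$. We denote the Boltzmann density of $F_t[f]$ by $\rho_t[f]$ and put

$$\mathcal L(F)=\sup_{f\in\mathcal F_H}L(\rho[f]).$$

For $r\ge0$, we say that the rule

- has *range* $r$ if $F_t[f](x)=F_t[\tilde f](x)$ whenever $f=\tilde f$ near $B(x,r)$;
- is *normalization-free* if $\rho_t[f+a]=\rho_t[f]$ for all $a\in\mathbb R$;
- has *score range* $r$ if $\rho_t[f]/\rho_t[\tilde f]$ is constant near $x$ whenever $\nabla f=\nabla\tilde f$ near $B(x,r)$.

A rule may depend on $H$, $d$, $t$ and $x$ in any way, and no regularity in $f$ is required. A rule of range $0$ may use all derivatives of $f$ at $x$.

*Every normalization-free rule of range $r$ has score range $r$.* Indeed, if $\nabla f=\nabla\tilde f$ near $B(x,r)$, then $\tilde f=f+a$ on a slightly larger ball. Hence $F_t[\tilde f]=F_t[f+a]$ near $x$, and $F_t[f+a]-F_t[f]$ is constant.

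For example, every rule of the form

$$F_t[f](x)=(1-t)f_Z(x)+tf(x)+t(1-t)\,\Psi\big(t,x,\nabla f|_{B(x,r)}\big) \tag{1}$$

has score range $r$. This is the parametrization of [2], with a correction that is shared by all targets and receives their score as input.

The following benchmarks come from known inequalities, see Appendix A.1.

**Proposition 2.** *The linear interpolation has score range $0$ and satisfies $\mathcal L\le e^{H/2}$. The gradient flow interpolation is normalization-free and satisfies $\mathcal L\le\sqrt{2H}$. For $H\ge H_0$, every rule satisfies $\mathcal L\ge\sqrt H/2$.*

## 3 Teleportation under Local Rules

### 3.1 Normalization-Free Interpolation

Let $\omega_r=\gamma(\{x_1\ge3r+6\})$. It is bounded below by a universal multiple of $e^{-5r^2}$.

**Theorem 3.** *Let $d\ge1$, $H\ge2$ and $r\ge0$. Every rule $F$ of score range $r$, and in particular every normalization-free rule of range $r$, satisfies*

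$$\mathcal L(F)\ \ge\ \frac{\omega_r}{100\,H}\,e^{H/2}.$$

For fixed $r$, no correction of the form (1) improves the exponent of the linear interpolation. The bound is still exponential for $r=\sqrt H/4$, when the range is comparable to the radius of the region occupied by the targets.

The proof in Appendix A.2 uses at most $2H+1$ explicit targets, which do not depend on the rule. Its mechanism is as follows. While barriers are high, a short curve cannot change the weights of the wells they separate. By locality, the height of a barrier in one target is encoded in the weights of wells in other targets. Going backwards from $t=1$, weights and barriers thus hold each other in place, and the curves cannot reach a common starting point.

### 3.2 Mixture Interpolation

We now allow the curve to depend on the additive constant in $f$. Fix a smooth even probability density $\eta$ supported in $B(0,1)$. Put $\eta_s=s^{-d}\eta(\cdot/s)$, and let $\eta_0$ be the Dirac measure at $0$.

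The *mixture rule* with width $\sigma\ge1$ passes through three families of unnormalized densities, each with $s\in[0,1]$:

$$\gamma_{1+s(\sigma-1)},\qquad (1-s)\gamma_\sigma+s\,e^{-f}*\eta_r,\qquad e^{-f}*\eta_{(1-s)r}. \tag{2}$$

It has range $r$ and can be evaluated without knowing $\int e^{-f}$. Adding a constant to $f$ changes only the speed at which the second stage is traversed.

For $e^{-H/d}\le\varepsilon\le\sqrt H$, define

$$\Gamma_d(H,\varepsilon)=\begin{cases}\sqrt H,& d=1,\\[2pt] \sqrt{H\log(2\sqrt H/\varepsilon)},& d=2,\\[2pt] (1+H+d\log\varepsilon)^{d/4}\,\varepsilon^{1-d/2},& d\ge3.\end{cases}$$

**Theorem 4.** *Let $H\ge H_0$, $0\le r\le\sqrt H$ and $\varepsilon=\max\{r,e^{-H/d}\}$. Then*

$$c\,\Gamma_d(H,\varepsilon)\ \le\ \inf_{F\text{ of range }r}\mathcal L(F)\ \le\ C\,\Gamma_d(H,\varepsilon).$$

*The upper bound is attained by a mixture rule.*

The proof is given in Appendices A.3 and A.4. For fixed $d$ and $r$, the optimal worst-case lengths have the following orders as $H\to\infty$. The first row holds up to a factor of order $H$, and the others up to constants.

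| Class of rules | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| range $r\ge0$, normalization-free | $e^{H/2}$ | $e^{H/2}$ | $e^{H/2}$ |
| range $0$ | $\sqrt H$ | $H$ | $e^{(1/2-1/d)H}$ |
| range $r>0$ | $\sqrt H$ | $\sqrt{H\log H}$ | $H^{d/4}$ |
| unlimited range, normalization-free or not | $\sqrt H$ | $\sqrt H$ | $\sqrt H$ |

The exponential entry in the second row is caused by exponentially narrow modes. It disappears on the subclass

$$\mathcal F_H^{\rm reg}=\{f_Z+g\in\mathcal F_H:\ |g|\le H,\ \|\nabla^2g\|_{\rm op}\le8H\}.$$

**Corollary 5.** *Let $H\ge H_0$. There is a rule for which $F_t[f](x)$ depends only on $(t,x,f(x))$ and which satisfies, for all $f\in\mathcal F_H^{\rm reg}$,*

$$L(\rho[f])\le C\,\Gamma_d(H,H^{-1/2}),\qquad \mathcal A(\rho[f])\le CH\,\Gamma_d(H,H^{-1/2})^2 .$$

*Both bounds are polynomial in $H$. In contrast, every rule of score range $r$ has action at least $\omega_r^2e^H/(100H)^2$ for some $f\in\mathcal F_H^{\rm reg}$.*

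## 4 Conclusions

**Discussion.** In fixed dimension, a rule can have any two of the following properties, but not all three: bounded range, independence of the normalizing constant, and polynomial length. The linear, mixture and gradient flow interpolations realize the three pairs. Pointwise evaluation alone therefore does not explain teleportation. On the other hand, Theorem 3 supports the choice made in [1]: a short normalization-free curve has to use distant information about the target.

**Limitations and Outlook.** A factor of order $H$ remains between Theorem 3 and Proposition 2. We have not optimized the constants, and those of Theorem 4 depend on the dimension. All lower bounds are worst-case statements. A short curve need not have a velocity field which is easy to learn, and we report no experiments.

## References

[1] J. Chemseddine, C. Wald, R. Duong, G. Steidl. Neural sampling from Boltzmann densities: Fisher–Rao curves in the Wasserstein geometry. arXiv:2410.03282.

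[2] B. Máté, F. Fleuret. Learning interpolations between Boltzmann densities. arXiv:2301.07388.

[3] D. Woodard, S. Schmidler, M. Huber. Sufficient conditions for torpid mixing of parallel and simulated tempering. *Electron. J. Probab.* 14, 2009.

[4] W. Guo, M. Tao, Y. Chen. Complexity analysis of normalizing constant estimation: from Jarzynski equality to annealed importance sampling and beyond. arXiv:2502.04575.

[5] H. Chen, S. Liu. Transport along local annealing paths: Wasserstein geometry and multimodal sampling. arXiv:2611.05605.

[6] O. Chehab, A. Korba, A. Stromme, A. Vacher. Provable convergence and limitations of geometric tempering for Langevin dynamics. arXiv:2410.09697.

[7] D. McBride, P. Khandagale, C. Garcia-Cardona, Y. T. Lin. Wasserstein gradient flows and forward-only diffusion are not enough for multimodal sampling. arXiv:2610.02081.

[8] A. Maurais, B. Hosseini, Y. Marzouk. Learning paths for dynamic measure transport: a control perspective. arXiv:2511.03797.

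[9] V. Masrani et al. q-Paths: generalizing the geometric annealing path using power means. arXiv:2107.00745.

[10] O. Chehab, A. Hyvärinen, A. Risteski. Provable benefits of annealing for estimating normalizing constants. arXiv:2310.03902.

[11] Y. Chen, D. Z. Huang, J. Huang, S. Reich, A. M. Stuart. Gradient flows for sampling: mean-field models, Gaussian approximations and affine invariance. Preprint, 2023.

[12] L. K. Wenliang, H. Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. Preprint, 2020.

[13] R. Ge, H. Lee, A. Risteski. Beyond log-concavity: provable guarantees for sampling multi-modal distributions using simulated tempering Langevin Monte Carlo. *NeurIPS*, 2018.

[14] R. Peyre. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV* 24, 2018.

[15] M. E. Bogovskiĭ. Solution of the first boundary value problem for the equation of continuity of an incompressible medium. *Dokl. Akad. Nauk SSSR* 248, 1979.

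[16] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, 2008.

[17] R. Holley, D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.* 46, 1987.

[18] F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173, 2000.

[19] E. Lieb, M. Loss. *Analysis.* 2nd ed., AMS, 2001.

## A Appendix

### A.1 Prerequisites

**Lemma A.1.** *Let $\rho$ be absolutely continuous and let $\chi\in C^\infty(\mathbb R^d)$ be bounded with bounded gradient. Then $m(t)=\int\chi\,d\rho_t$ is absolutely continuous, and for a.e. $t$,*

$$|\dot m(t)|\le\|v_t\|_{L_2(\rho_t)}\,\|\nabla\chi\|_{L_2(\rho_t)}.$$

*Proof.* Test the continuity equation with $\chi$ times a cutoff, and remove the cutoff by dominated convergence. This gives $\dot m=\int\langle\nabla\chi,v_t\rangle\,d\rho_t$. Now apply the Cauchy–Schwarz inequality. ∎

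*Proof of Proposition 2.* We use [1, Theorem 2] in the following form. Suppose that $\rho_t(x)$ is positive and continuous, that $\partial_t\rho_t=(\alpha_t-\mathbb E_{\rho_t}\alpha_t)\rho_t$ with $\int\mathrm{Var}_{\rho_t}(\alpha_t)\,dt<\infty$, and that every $\rho_t$ has Poincaré constant at most $P$. Then $\rho$ is absolutely continuous and $\mathcal A(\rho)\le P\int\mathrm{Var}_{\rho_t}(\alpha_t)\,dt$.

For $\rho_t\propto e^{-tg}\gamma$, the function $\alpha_t=-g$ has variance at most $H^2/4$. By the bounded perturbation principle [17], the Poincaré constant of $\rho_t$ is at most $e^{tH}$. Applying the estimate on small time intervals gives $\|v_t\|_{L_2(\rho_t)}\le\frac H2e^{tH/2}$ for a.e. $t$. Hence $L\le e^{H/2}$.

The second claim is the argument of Otto and Villani [18]. Let $\mu_s$, $s\ge0$, be the Ornstein–Uhlenbeck flow started at $\pi[f]$, and put $E(s)=\mathrm{KL}(\mu_s|\gamma)$. The Gaussian logarithmic Sobolev inequality gives $-\dot E=\|v_s\|_{L_2(\mu_s)}^2\ge2E$. Thus $\|v_s\|_{L_2(\mu_s)}\le-\frac{d}{ds}\sqrt{2E}$, and the length is at most $\sqrt{2E(0)}\le\sqrt{2H}$. The substitution $e^{-s}=\sin(\pi t/2)$ turns the flow into a rule.

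Finally, take $e^{-f}=\gamma+\eta(\cdot-a)$ with $\|a\|=\sqrt H$. Then $0\le f_Z-f\le\log(1+Ce^{(\sqrt H+1)^2/2})\le H$ for $H\ge H_0$. The mean of $\pi[f]$ is $a/2$, so $W_2(\gamma,\pi[f])\ge\sqrt H/2$. ∎

### A.2 The lower bound for rules of finite score range

Theorem 3 is the case $\kappa=0$ of the following statement, in which both endpoint conditions are relaxed.

**Theorem A.2.** *Let $H\ge2$ and $0\le\kappa\le1/8$. Let $\rho_t[f]$, $f\in\mathcal F_H$, be positive probability densities satisfying the condition of score range $r$. Assume that $\rho_0[f]$ does not depend on $f$, and that $|\rho_1[f](A)-\pi[f](A)|\le\kappa\omega_r/6$ for all $f$ and all Borel sets $A$. Then, for some $f\in\mathcal F_H^{\rm reg}$,*

$$L(\rho[f])\ge\frac{\omega_r}{100\,H}\,e^{(1/2-2\kappa)H}.$$

*Proof.* **Step 1: the targets.** Let $n=\lfloor H\rfloor-1\ge1$. Fix a smooth nondecreasing function $\theta$ which equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\theta'\le2$ and $|\theta''|\le8$. A slightly compressed and mollified version of $3s^2-2s^3$ will do. Put

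$$p_\pm=\theta(\pm x_1-r-1),\qquad \chi_\pm=\theta(\pm x_1-2r-3),\qquad q_\pm=\theta(\pm x_1-3r-5).$$

The gradient of $\chi_\pm$ is supported in the slab $\Sigma_\pm=\{2r+3\le\pm x_1\le2r+4\}$.

For $k=0,\dots,n$, let $g_k^\pm=kp_\pm-nq_\pm$. Moving away from the origin, this profile rises from $0$ to $k$ and then drops to $k-n$. Let $\mathcal G$ consist of the $2n+3$ functions

$$g_h^-+g_k^+\quad(0\le h\le k\le n,\ k-h\le1),\qquad g_n^+,\qquad g_n^-.$$

Each has oscillation at most $n+1\le H$, and $f_Z+g\in\mathcal F_H^{\rm reg}$ for all $g\in\mathcal G$. We may assume that the corresponding curves are absolutely continuous. Denote their speeds $\|v_t\|_{L_2(\rho_t)}$ by $V[g](t)$.

**Step 2: consequences of locality.** We suppress $t$. Let $b=\rho_t[f_Z]$. Let $u[g]$ be the multiple of $\rho_t[f_Z+g]$ which agrees with $b$ at the origin, and put $Z[g]=\int u[g]$.

If $\nabla g=\nabla\tilde g$ on $\{\alpha-r<x_1<\beta+r\}$, then $u[g]/u[\tilde g]$ is locally constant, hence constant, on $\{\alpha<x_1<\beta\}$. The constant is $1$ if $\alpha<0<\beta$. This has three consequences.

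1. On $\{\pm x_1>-1\}$, the function $u[g]$ is the same for all $g\in\mathcal G$ with summand $g_k^\pm$. Call it $u_k^\pm$. On the same half-space, $u[g_n^\mp]=b$.
2. On $\{\pm x_1>2r+2\}$, the ratio $u_k^\pm/u_0^\pm$ is constant.
3. On $\{-1<\pm x_1<2r+5\}$, we have $u_0^\pm=b$.

Put $A_k^\pm=\int\chi_\pm u_k^\pm$. The constant in item 2 equals $A_k^\pm/A_0^\pm$. Items 3 and 1 then give

$$\int_{\Sigma_\pm}u_k^\pm=\frac{A_k^\pm}{A_0^\pm}\int_{\Sigma_\pm}b\ \le\ \frac{A_k^\pm}{A_0^\pm}\,Z[g_n^\mp]. \tag{3}$$

For each $g\in\mathcal G$ and each of its summands $g_k^\pm$, we call

$$m=A_k^\pm/Z[g]=\int\chi_\pm\,d\rho_t[f_Z+g]$$

a *weight*. Weights are positive and absolutely continuous in $t$. Lemma A.1 and (3) yield

$$\Big|\frac{d}{dt}\log m\Big|\le2V[g]\,\sqrt{Q_m},\qquad Q_m:=\frac{Z[g_n^\mp]}{A_0^\pm\,m}. \tag{4}$$

**Step 3: the weights determine $Q_m$.** In the sequence

$$A_0^+,\ Z[g_0^-+g_0^+],\ A_0^-,\ Z[g_0^-+g_1^+],\ A_1^+,\ \dots,\ A_n^+,\ Z[g_n^-+g_n^+],\ A_n^-,$$

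each of the $4n+2$ ratios of consecutive terms is a weight or the inverse of a weight. Moreover, $A_n^\pm/Z[g_n^\pm]$ is a weight. Hence $Q_m$ is a product of at most $4n+4$ weights and inverse weights, and $A_1^+/A_0^+$ is a product of four.

Let a bar denote the values obtained on replacing $u[g]$ by $e^{-g}\gamma$. They satisfy the same product identities, and $\bar m=\int\chi_\pm\,d\pi[f_Z+g]$. We have $\bar A_k^\pm\ge e^{n-k}\omega_r$, $\bar Z[g_h^-+g_k^+]\le e^{n-h}$ and $\bar Z[g_n^\pm]\le1$. Also, $p_+=1$ on the support of $\chi_+$. Therefore

$$\bar m\ge\omega_r/e,\qquad \bar Q_m\le e^{1-n}/\omega_r^2,\qquad \bar A_1^+/\bar A_0^+=1/e. \tag{5}$$

**Step 4: going backwards in time.** Consider the continuous function

$$D(t)=\max_m\,|\log(m(t)/\bar m)|.$$

The assumption at $t=1$ and (5) give $|m(1)/\bar m-1|\le\kappa/2$, so $D(1)\le\kappa$. At $t=0$ all $u[g]$ coincide, so $A_1^+/A_0^+=1$. Comparing with (5) and using the product of four factors, we get $D(0)\ge1/4$.

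Put $\delta=1/(8(n+1))$, so that $\kappa+\delta<1/4$. Let $\tau$ be the last time at which $D=\kappa+\delta$. On $[\tau,1]$, Step 3 gives

$$\sqrt{Q_m}\le e^{(2n+2)(\kappa+\delta)}\sqrt{\bar Q_m}\le\omega_r^{-1}\,e^{3/4+2(n+1)\kappa-n/2}.$$

For some weight $m$, the value of $\log m$ changes by at least $\delta$ between $\tau$ and $1$. Integrating (4) for this weight, we obtain

$$L(\rho[f_Z+g])\ge\frac{\omega_r\,e^{n/2-2(n+1)\kappa}}{16\,e^{3/4}(n+1)}.$$

The claim follows from $H-2\le n\le H-1$ and $16e^{7/4}<100$. ∎

### A.3 The lower bound for rules of finite range

We add two distant bumps to the Gaussian. When one of them changes its mass, normalization changes the mass of the other. The background density cannot provide cheap transport to most positions of the other bump at the same time.

**Proposition A.3.** *There is $C_0=C_0(d)\ge1$ with the following property. Let $\delta>0$, $r\le\delta\le\ell/4$ and $1+C_0\delta^{-d}e^{C_0\ell^2}\le e^H$. Then every rule $F$ of range $r$ satisfies*

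$$\mathcal L(F)^2\ge c\,\ell^d\,G,\qquad G:=\int_{2\delta}^{\ell}s^{1-d}\,ds .$$

*Proof.* We may assume that $\mathcal L(F)<\infty$.

**Step 1: the targets.** Consider the two cubes with centres $(\pm40\ell,0,\dots,0)$ and side length $64\ell$. Let $S$ be a set consisting of at most one point from each cube, and define

$$e^{-f^S}=\gamma+\sum_{a\in S}\eta_\delta(\cdot-a).$$

The bumps lie in $B(0,73\sqrt d\,\ell)$. For suitable $C_0$, we thus have $0\le f_Z-f^S\le\log(1+C_0\delta^{-d}e^{C_0\ell^2})$, so $f^S\in\mathcal F_H$. Let $V^S(t)$ be the speed of $\rho[f^S]$.

Suppressing $t$, put

$$u^S=\frac{e^{-F_t[f^S]}}{\int e^{-F_t[f_Z]}},\qquad b=u^\emptyset,\qquad h_a=u^{\{a\}}-b,\qquad w_a=\int h_a .$$

Then $b$ is a probability density, $w_a(0)=0$ and $w_a(1)=1$. Since $F$ has range $r\le\delta$, adding $a$ to $S$ changes $u^S$ only in $B(a,2\delta)$. Hence $h_a$ vanishes outside this ball, and for $a,a'$ in opposite cubes,

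$$u^{\{a,a'\}}=b+h_a+h_{a'}.$$

**Step 2: the test functions.** Consider the radial function which equals $1$ on $B(0,2\delta)$, vanishes outside $B(0,\ell)$, and equals $G^{-1}\int_{\|x\|}^\ell s^{1-d}ds$ in between. Its Dirichlet integral is $|\mathbb S^{d-1}|/G$. By approximation, there is a smooth $\chi$ supported in $B(0,\ell)$ with

$$0\le\chi\le1,\qquad \chi=1\text{ on }B(0,2\delta),\qquad \int\|\nabla\chi\|^2\le C/G.$$

Put $\chi_a=\chi(\cdot-a)$. Choose finite regular grids $X_\pm$ in the two cubes, and write $\mathbb E_\pm$ for the average over $a\in X_\pm$. As the grids are refined, the averages below converge uniformly in $x$ to the averages over the cubes. Since $\int\chi\le(2\ell)^d$, we can arrange that for all $x$,

$$\mathbb E_\pm\,\chi_a(x)\le\tfrac1{16},\qquad \mathbb E_\pm\|\nabla\chi_a(x)\|^2\le\Lambda^2:=\frac{C}{\ell^dG}. \tag{6}$$

**Step 3: measuring one bump at the other.** Let $a,a'$ lie in opposite grids. Let $m_0,m_1,m_2$ be the integrals of $\chi_a$ against $\rho_t[f^S]$ for $S=\emptyset,\{a\},\{a,a'\}$, respectively. They are absolutely continuous in $t$ and take values in $(0,1)$. By Step 1,

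$$m_1=\frac{m_0+w_a}{1+w_a},\qquad m_2=\frac{m_0+w_a}{1+w_a+w_{a'}}.$$

Solving for the masses gives

$$1+w_a=\frac{1-m_0}{1-m_1},\qquad w_{a'}=\frac{1-m_0}{1-m_1}\Big(\frac{m_1}{m_2}-1\Big). \tag{7}$$

In particular, every $w_a$ is absolutely continuous.

Call $a$ *good* at time $t$ if

$$|w_a-1|\le\tfrac12,\qquad\int\chi_a\,b\le\tfrac12,\qquad\int\|\nabla\chi_a\|^2\,b\le8\Lambda^2.$$

Suppose that $a$ is good and $|w_{a'}-1|\le\frac12$. Then $1-m_1\ge\frac15$ and $m_2\ge\frac18$, so (7) gives $|\dot w_{a'}|\le C(|\dot m_0|+|\dot m_1|+|\dot m_2|)$. The three functions $u^S$ have integral at least $1$, and they equal $b$ wherever $\nabla\chi_a\ne0$. Lemma A.1 therefore yields, for a.e. such $t$,

$$|\dot w_{a'}|\le C\Lambda\,\big(V^\emptyset+V^{\{a\}}+V^{\{a,a'\}}\big). \tag{8}$$

**Step 4: going backwards in time.** The function

$$D(t)=\sum_\pm\mathbb E_\pm\min\{|w_a(t)-1|,\tfrac12\}$$

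is absolutely continuous with $D(0)=1$ and $D(1)=0$. Let $\tau$ be the last time at which $D=\frac18$.

For $t\in[\tau,1]$, Markov's inequality and (6) show that the three conditions for being good fail on fractions at most $\frac14$, $\frac18$ and $\frac18$ of each grid. So at least half of each grid is good.

For a.e. $t$, only points $a'$ with $|w_{a'}-1|\le\frac12$ contribute to $\dot D$. Average (8) over the good $a$ in the opposite grid. Extend this average to the whole grid at the cost of a factor $2$, and then average over $a'$. This gives, a.e. on $[\tau,1]$,

$$|\dot D|\le C\Lambda\ \mathbb E_{a\in X_+,\,a'\in X_-}\big(V^\emptyset+V^{\{a\}}+V^{\{a'\}}+V^{\{a,a'\}}\big).$$

Integration yields $\frac18\le C\Lambda\,\mathcal L(F)$, which is the claim. ∎

*Proof of the lower bound in Theorem 4.* By Proposition 2, $\mathcal L(F)\ge\sqrt H/2$. This settles $d=1$.

For $d=2$, take $\delta=\max\{r,e^{-H/8}\}$ and $\ell^2=H/(4C_0)$. Then $1+C_0\delta^{-2}e^{C_0\ell^2}\le1+C_0e^{H/2}\le e^H$ for $H\ge H_0$. If $\delta\le\ell/4$, Proposition A.3 gives $\mathcal L(F)^2\ge cH\log(\ell/(2\delta))$. Together with $\mathcal L(F)^2\ge H/4$, we obtain in all cases

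$$\mathcal L(F)^2\ge cH\log(2\sqrt H/\delta)\ge\tfrac c4H\log(2\sqrt H/\varepsilon).$$

The last step holds because either $\delta=\varepsilon$, or $\delta=e^{-H/8}$ and $\varepsilon\ge e^{-H/2}$.

For $d\ge3$, take $\delta=(2eC_0)^{1/d}\varepsilon$ and $\ell^2=(1+H+d\log\varepsilon)/C_0$. Then $C_0\delta^{-d}e^{C_0\ell^2}=e^H/2$. If $\delta\le\ell/4$, then $G\ge c\varepsilon^{2-d}$, and Proposition A.3 gives the claim. Otherwise $\ell\le C\varepsilon$, so $\Gamma_d(H,\varepsilon)\le C\varepsilon\le C\sqrt H$, and Proposition 2 suffices. ∎

### A.4 The length of the mixture interpolation

**Lemma A.4.** *Let $\mu$ be a probability density such that $\nu=e^{4\|\cdot\|^2}\mu$ is integrable. Put $K(z)=\|z\|^{1-d}e^{-\|z\|^2/16}$. Then the curve $\mu_w=(1-w)\gamma+w\mu$, $w\in[0,1]$, has a velocity field with*

$$\|v_w\|_{L_2(\mu_w)}\le C(1-w)^{-1/2}\,\|K*\nu\|_{L_2}.$$

*Proof.* For $a\in\mathbb R^d$, define

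$$j_a(x)=(a-x)\int_1^\infty\gamma(a+\lambda(x-a))\,\lambda^{d-1}\,d\lambda .$$

Let $\phi\in C_c^\infty(\mathbb R^d)$. Integrate the identity $\phi(a)-\phi(y)=\int_0^1\langle\nabla\phi(a+s(y-a)),a-y\rangle\,ds$ against $\gamma(y)$. The substitutions $x=a+s(y-a)$ and $\lambda=1/s$ give

$$\int\langle\nabla\phi,j_a\rangle=\phi(a)-\int\phi\,\gamma .$$

Write $x=a+\ell\xi$ with $\ell>0$ and $\|\xi\|=1$. Since $\|a+s\xi\|^2\ge\frac45s^2-4\|a\|^2$, we have

$$\|j_a(x)\|=\ell^{1-d}\int_\ell^\infty\gamma(a+s\xi)\,s^{d-1}\,ds\le C\ell^{1-d}\,e^{2\|a\|^2-3\ell^2/8}.$$

With $\|x\|^2\le\frac54\ell^2+5\|a\|^2$, it follows that $\|j_a(x)\|\,\gamma(x)^{-1/2}\le Ce^{4\|a\|^2}K(x-a)$.

Thus $j=\int j_a\,\mu(a)\,da$ satisfies $-\nabla\cdot j=\mu-\gamma$ and $\|j\|\,\gamma^{-1/2}\le C\,K*\nu$. The field $v_w=j/\mu_w$ solves the continuity equation, and the bound follows from $\mu_w\ge(1-w)\gamma$. ∎

**Proposition A.5.** *Let $H\ge1$ and $\max\{r,e^{-H/d}\}\le\varepsilon\le\sqrt H$. Put $R^2=H$ if $d\le2$, and $R^2=1+H+d\log\varepsilon$ if $d\ge3$. Let $f\in\mathcal F_H$ satisfy $\pi[f]*\eta_r\le M\varepsilon^{-d}$. Then the mixture rule with $\sigma=16R$ satisfies*

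$$L(\rho[f])\le C\,\Gamma_d(H,\varepsilon).$$

*Moreover, its second stage, parametrized by the mixture weight $w$, has speed at most $C(1-w)^{-1/2}\,\Gamma_d(H,\varepsilon)$. Here $C$ depends only on $d$ and $M$.*

*Proof.* We have $R\ge1$, $r\le\varepsilon\le R$ and $\Gamma_d(H,\varepsilon)\ge cR$. The first stage of (2) is a dilation of length at most $\sigma\sqrt d$. The third stage is the law of $X+(1-s)rY$ with independent $X\sim\pi[f]$ and $Y\sim\eta$, so it has length at most $r$.

Let $\mu=\pi[f]*\eta_r$ and $Z=\int e^{-f}$. After normalization, the second stage is $(1-w)\gamma_\sigma+w\mu$, where $w=sZ/(1-s+sZ)$ increases from $0$ to $1$. Put $\tilde\mu(y)=\sigma^d\mu(\sigma y)$ and $\nu=e^{4\|\cdot\|^2}\tilde\mu$. By scaling and Lemma A.4, it suffices to prove

$$R\,\|K*\nu\|_{L_2}\le C\,\Gamma_d(H,\varepsilon). \tag{9}$$

From $\pi[f]\le e^H\gamma$ we get $\mu(x)\le e^{H+r^2/2-\|x\|^2/4}$, and hence

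$$\mu(x)\le e^{H-R^2}e^{-\|x\|^2/8}\qquad\text{for }\|x\|\ge4R. \tag{10}$$

*The case $d\le2$.* Here $R^2=H$, so (10) gives

$$\int e^{8\|y\|^2}\tilde\mu(y)\,dy=\int e^{\|x\|^2/(32R^2)}\mu(x)\,dx\le C.$$

Therefore $\|\nu\|_{L_1}\le C$ and $\|\nu\|_{L_2}^2\le C\|\tilde\mu\|_\infty\le C(R/\varepsilon)^d$.

For $d=1$ we have $K\in L_2$, and (9) follows from Young's inequality. For $d=2$, split $K$ at radius $\delta=\varepsilon/R\le1$. Young's inequality gives

$$\|K*\nu\|_{L_2}\le\|K1_{\{\|z\|\le\delta\}}\|_{L_1}\|\nu\|_{L_2}+\|K1_{\{\|z\|>\delta\}}\|_{L_2}\|\nu\|_{L_1}\le C+C\sqrt{\log(2/\delta)},$$

which implies (9).

*The case $d\ge3$.* Here $e^{H-R^2}\le\varepsilon^{-d}$. Combining (10) with $\mu\le M\varepsilon^{-d}$, we get $\mu(x)\le C\varepsilon^{-d}e^{-\|x\|^2/(8R^2)}$ everywhere. Equivalently,

$$\tilde\mu(y)\le C(R/\varepsilon)^d\,e^{-32\|y\|^2}.$$

Let $p=2d/(d+2)$. Since $(p-1)/p=(d-2)/(2d)\ge\frac16$, we have $32(p-1)\ge4p$. As $\tilde\mu$ is a probability density,

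$$\int\nu^p\le\sup_y\ \tilde\mu(y)^{p-1}e^{4p\|y\|^2}\le C(R/\varepsilon)^{d(p-1)}.$$

By the Hardy–Littlewood–Sobolev inequality [19, Theorem 4.3], convolution with $\|z\|^{1-d}$ is bounded from $L_p$ to $L_2$. Hence $\|K*\nu\|_{L_2}\le C(R/\varepsilon)^{d/2-1}$, which is (9). ∎

*Proof of the upper bound in Theorem 4.* For every $f\in\mathcal F_H$, we have $\pi[f]*\eta_r\le\min\{e^H,Cr^{-d}\}\le C\varepsilon^{-d}$. Apply Proposition A.5. ∎

*Proof of Corollary 5.* The lower bound follows from Theorem A.2 and $\mathcal A\ge L^2$.

For the upper bounds, let $f\in\mathcal F_H^{\rm reg}$. Then $\nabla^2f\preceq9H\,I_d$, and Taylor's formula at a minimizer of $f$ gives $\pi[f]\le CH^{d/2}$. Proposition A.5 applies with $r=0$ and $\varepsilon=H^{-1/2}$, and it gives the bound on the length.

It remains to choose a schedule. The first stage of (2) has action at most $C\sigma^2$, and the third stage is constant. Write the second stage as $(\gamma_\sigma+\lambda e^{-f})/(1+\lambda)$, where $\lambda$ increases from $0$ to $\infty$. Its mixture weight is $w=\lambda Z/(1+\lambda Z)$, and $e^{-H}\le Z\le e^H$. By Proposition A.5, its action is at most $C\,\Gamma_d(H,H^{-1/2})^2$ times

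$$\int\frac{\dot w^2}{1-w}\,ds=\int w^2(1-w)\,(\dot\lambda/\lambda)^2\,ds .$$

We use three consecutive pieces, each with $s\in[0,1]$ and independent of $f$.

- For $\lambda=se^{-H}$, we have $w\le s$, so the integral is at most $1$.
- For $\lambda=e^{(2s-1)H}$, the integrand equals $2Hw\dot w$, so the integral is at most $H$.
- For $\lambda=e^H(1-s)^{-2}$, we have $1-w\le(1-s)^2$, so the integral is at most $4$.

Fitting all pieces into the unit interval multiplies the action by a constant. ∎
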